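\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\blacksquare$\par}

\begin{document}
\title{Attainable deviation bounds and breakdown points in mean estimation: an outlyingness induced winsorized median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust estimator of a univariate mean usually comes with one error bound, proved for one moment class and one contamination level. This article asks which collections of error bounds a single estimator can meet, and how high its breakdown point can then be.

We answer both questions for bounds that are concave functionals of the unknown distribution, such as multiples of the standard deviation. If no pair of distributions obstructs a collection of bounds, then a winsorized median meets all of them, for every sample size, with no loss in constants or confidence. Up to a factor $1+o(1)$ in the exponent of the failure probability, the condition is necessary, and no estimator meeting the same bounds has a higher breakdown point.

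For unknown finite variance this gives the high-confidence minimax error at every contamination rate below $1/2$, and the trade-off between that error and the breakdown point. On clean data the error is at most $\sigma\sqrt{(2/\delta)^{2/n}-1}$ with probability $1-\delta$. Another choice of bounds gives one estimator whose error under finite variance is arbitrarily close to the minimax value and which has the optimal rate under moments of every order.

\medskip\noindent\textbf{Key words and phrases:} non-asymptotic analysis, sub-Gaussian performance, adversarial contamination, finite sample breakdown point, empirical likelihood.
\end{abstract}

\section{Introduction}

Classical robust statistics judges a location estimator by the number of bad points it survives. The literature following Catoni (2012) judges it by its error at a high confidence level. Zuo (2021) (Z21) brought the two criteria together and analyzed a winsorized mean under both. We determine how far they can be met jointly.

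Let $X^{(n)}=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a distribution $F$ on $\R$ with finite mean $\mu(F)$. For $p\ge1$ put $\sigma_p(F)=\inf_a(E|X-a|^p)^{1/p}$, so that $\sigma=\sigma_2$ is the standard deviation. A \emph{$k$-contamination} of $x\in\R^n$ is any $y\in\R^n$ that differs from $x$ in at most $k$ coordinates. Throughout,
\[
0<\delta\le1/2,\qquad \ell=\log(2/\delta),\qquad \eta=\ell/n .
\]
As in Z21, an estimator $T$ is assessed by four criteria.

\hd{(i) Affine equivariance.} $T(ay+b)=aT(y)+b$ for $a\ne0$.

\hd{(ii) Robustness.} The replacement breakdown point (RBP) of $T$ at $x$ is the least $k/n$ such that $T$ is unbounded on the $k$-contaminations of $x$ (Donoho and Huber (1983)).

\hd{(iii) Deviation performance.} We say that $T$ \emph{meets the bound} $(k,D)$ if for every $F$, with probability at least $1-\delta$,
\begin{equation}\label{bound}
|T(y)-\mu(F)|\le D(F)\quad\text{for all $k$-contaminations $y$ of $X^{(n)}$.}
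\end{equation}
Sub-Gaussian performance is the case $k=0$, $D=c\sqrt\eta\,\sigma$.

\hd{(iv) Computability.} The estimator should be fast to evaluate.

\medskip
The error bounds we allow are the following.

\hd{Definition 1.1} A \emph{concave scale} is a functional $D(F)=\inf_{g\in\mathcal G}\int g\,dF$, where $\mathcal G$ is a nonempty family of continuous functions $g:\R\to[0,\infty)$.

\medskip
Positive multiples, finite sums and arbitrary infima of concave scales are concave scales. Each $\sigma_p$ is one: take $g(x)=|x-a|^p/(ps^{p-1})+(1-1/p)s$ with $a\in\R$, $s>0$.

Our main result, Theorem 4.1, characterizes the collections of such bounds that one estimator can meet, and the best RBP that goes with them. As a special case, for every $n$ and every $\varepsilon=k/n<1/2$, an affine equivariant estimator that depends only on $(n,k,\delta)$ satisfies (\ref{bound}) in the form
\begin{equation}\label{headline}
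|T(y)-\mu|\le\sigma\,\frac{\sqrt{e^{2\lambda}-1}+e^{\lambda}\sqrt{2\varepsilon}}{\sqrt{1-2\varepsilon}},\qquad \lambda=\frac{\log(2/\delta)}{n-2k}.
\end{equation}

Section 2 reviews the known results. Section 3 defines the estimator. Section 4 proves the characterization and applies it to moment conditions, breakdown and computation. Section 5 concludes.

\section{Univariate sub-Gaussian estimators}

\noindent(I) \textbf{The winsorized mean of Z21.} This estimator averages the data after clipping them at $\Med\pm\beta\,\mathrm{MAD}$. Theorem 4.2 of Z21 bounds its distance from $\mu$ by $3\sqrt2\,\sigma\sqrt{\log(6/\delta)/n}$ plus terms whose constants depend on $F$. It requires $\varepsilon<1/4$, a positive density and regularity of two quantile functions, and it chooses $\beta$ from the quantiles of the unknown $F$. The following elementary observation shows that some such dependence on $F$ is unavoidable.

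\hd{Claim 2.1} If $T$ has RBP greater than $k/n$ at every sample and $0<r<\sqrt{k/(n-k)}$, then $\sup_FP(|T(X^{(n)})-\mu|>r\sigma)\ge1/2$, even over mixtures of two normal laws.

\hd{Proof:} Let $X_i=Z_i+MB_i$, with independent standard normal $Z_i$ and Bernoulli$(k/n)$ variables $B_i$. A binomial law with integer mean has that mean as a median (Kaas and Buhrman (1980)), so $\sum B_i\le k$ with probability at least $1/2$. On this event $T$ stays bounded as $M\to\infty$, while $\sigma\to\infty$ and $\mu/\sigma\to\sqrt{k/(n-k)}$. Apply Fatou's lemma.\pend

\medskip\noindent(II) \textbf{Quantile based trimming.} Lugosi and Mendelson (2021) obtained the optimal order $\sigma(\sqrt\eta+\sqrt\varepsilon)$ for small $\varepsilon$. Oliveira, Orenstein and Rico (2025) proved that the trimmed mean has the optimal order under every moment condition, for $\varepsilon$ bounded away from $1/2$; see also Kock and Preinerstorfer (2025). These results leave the minimax constants open.

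\medskip\noindent(III) \textbf{Known scale.} Catoni (2012) attained $\sigma\sqrt{2\eta/(1-2\eta)}$ on clean data with $\sigma$ known. For one moment class with a known bound, and clean data, van Parys and Zwart (2026) found the exact error exponent. For the variance their radius is $\sigma\sqrt{e^{2\eta}-1}$. This is the work closest to ours. It continues the use of two-point bounds over convex classes by Huber (1968), Donoho and Liu (1991), and Juditsky and Nemirovski (2009). With unknown scale the relevant classes, such as $\{F:\mu(F)\ge r\sigma(F)\}$, are not convex.

\medskip\noindent(IV) \textbf{Unknown scale.} Lee and Valiant (2022) attained $(1+o(1))\sigma\sqrt{2\eta}$ as $\delta\to0$ and $\eta\to0$. Explicit finite sample multipliers appear in the preprint arXiv:2612.09049. Lee, McKelvie, Song and Valiant (2025) showed that the Lee--Valiant estimator also tolerates $k=O(\ell)$ outliers and infinite variance. At the other extreme, with infinitely many data and $\varepsilon\to0$, the optimal error is $(1+o(1))\sigma\sqrt{2\varepsilon}$; see Gupta, Hopkins and Price (2024).

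\hd{Remarks 2.1}
\begin{itemize}
\item[(i)] At $k=0$, (\ref{headline}) is the radius of van Parys and Zwart, obtained without knowing $\sigma$. It contains both sharp constants in (IV) as limits, and needs none of the assumptions in (I).
\item[(ii)] By Claim 2.1, no estimator has both a $50\%$ breakdown point and sub-Gaussian performance uniformly in $F$. We therefore seek the highest RBP that a given accuracy permits.
\end{itemize}

\section{An outlyingness induced winsorized median}

We measure outlyingness against every distribution that could plausibly have produced the data. Let
\[
\cW=\Big\{p\in(0,1]^n:\ \sum_ip_i\le1,\ \ \prod_i(np_i)\ge\delta/2\Big\}.
\]
Write $\Delta_x$ for the point mass at $x$. Let $\cN_k(y)$ be the set of finitely supported distributions $G$ such that $G\ge\sum_ip_i\Delta_{x_i}$ for some $p\in\cW$ and some $k$-contamination $x$ of $y$. This is an empirical likelihood region (Owen (1988)) that allows for outliers and for unobserved mass. Similar regions give one-sided bounds in distributionally robust optimization (Bennouna and Van Parys (2022)).

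A \emph{specification} is a family $(D_k)_{k\in K}$ of concave scales, where $K$ is a nonempty set of integers in $[0,n/2)$. It asks for error at most $D_k(F)$ when there are $k$ outliers. Several demands at the same $k$ are merged by taking their infimum. The outlyingness of a point $t$ is
\[
O(t,y)=\max_{k\in K}\ \sup_{G\in\cN_k(y)}\frac{|t-\mu(G)|}{D_k(G)}\qquad(0/0=0).
\]
Thus $O(t,y)\le1$ exactly when $L_n\le t\le U_n$, where
\[
L_n=\max_{k\in K}\sup_{G\in\cN_k(y)}\{\mu(G)-D_k(G)\},\qquad
U_n=\min_{k\in K}\inf_{G\in\cN_k(y)}\{\mu(G)+D_k(G)\}.
\]
The estimator is the sample median winsorized at these limits:
\begin{equation}\label{est}
T_n(y)=\min\{U_n,\max\{L_n,\Med(y)\}\}.
\end{equation}
As a function of $y$, $U_n$ is an infimum and $L_n$ a supremum of continuous functions, so $T_n$ is Borel. It is affine equivariant whenever each $D_k$ is multiplied by $|a|$ under $x\mapsto ax+b$.

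The next condition will ensure that $L_n\le U_n$. Here $\KL$ is the Kullback--Leibler divergence and $\mathrm{TV}$ the total variation distance.

\hd{Definition 3.1} Let $0<\gamma\le1$. Finitely supported distributions $G,G'$ are \emph{$\gamma$-confusable} if there are distributions $R_1,R_2$ with
\[
\KL(R_1\|G)\le\eta,\qquad \KL(R_2\|G')\le\eta,\qquad \mathrm{TV}(R_1,R_2)\le1-\gamma .
\]
A specification is \emph{compatible} if, for all $j,k\in K$ and all $(1-\frac{j+k}n)$-confusable $G,G'$,
\begin{equation}\label{compat}
|\mu(G)-\mu(G')|\le D_j(G)+D_k(G').
\end{equation}

\section{Main results}

For $0<\gamma\le1$ put $\lambda=\eta/\gamma$ and
\[
\kl(\gamma,q)=\gamma\log\frac\gamma q+(1-\gamma)\log\frac{1-\gamma}{1-q}.
\]
Terms with the factor $1-\gamma$ are zero when $\gamma=1$. Let $q_\gamma\in(0,\gamma)$ solve $\kl(\gamma,q_\gamma)=\eta$. Since $\kl(\gamma,q)\ge\gamma\log(\gamma/q)-\gamma$,
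\begin{equation}\label{qlow}
q_\gamma\ge\gamma e^{-1-\eta/\gamma}.
\end{equation}
If $m\ge1$ coordinates of some $p\in\cW$ sum to $q$, the arithmetic--geometric mean inequality gives $\kl(m/n,q)\le\eta$. Hence
\begin{equation}\label{mass}
\text{any $m$ coordinates of any $p\in\cW$ sum to at least $q_{m/n}$.}
\end{equation}

A positive random variable $u$ on a finite probability space is \emph{$\gamma$-admissible} if $Eu\le\gamma$ and
\[
I(u):=\gamma E\log\frac\gamma u+(1-\gamma)\log\frac{1-\gamma}{1-Eu}=\kl(\gamma,Eu)+\gamma E\log\frac{Eu}u\le\eta .
\]
Both terms of the last sum are nonnegative, so admissibility implies
\begin{equation}\label{adm}
Eu\ge q_\gamma,\qquad 0\le E\log(Eu/u)\le\lambda .
\end{equation}
The constant that governs the finite variance case is $r_\gamma=r_\gamma(\eta)$, defined by
\begin{equation}\label{hdef}
\frac1{1+r_\gamma^2}=h_\gamma:=\inf EH,\qquad H=\Big(\frac wu+\frac{1-w}v\Big)^{-1}.
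\end{equation}
The infimum is over $0<w<1$ and all $\gamma$-admissible $u,v$ on a common finite probability space.

Our only probabilistic tool for the upper bounds is the following inequality. The statement and its proof, which we recall for completeness, are due to Ming, Ramdas, Shen, Wang and Waudby-Smith (2026, Theorem 3.3).

\hd{Lemma 4.0} If $Z_1,\dots,Z_n\ge0$ are independent with $EZ_i\le1$, then for $t>1$,
\[
P\Big(\max_{0\le\theta\le1}\prod_i(1-\theta+\theta Z_i)\ge t\Big)\le1/t .
\]

\hd{Proof:} Let $A_j$ be the average of $Z_S=\prod_{i\in S}Z_i$ over $|S|=j$. The product equals $\sum_j\binom nj\theta^j(1-\theta)^{n-j}A_j\le\max_jA_j$. Let $N$ be the first $j$ with $A_j\ge t$, or $n$ if there is none. For $j<n$, $A_{j+1}-A_j$ is the average of $(Z_i-1)Z_S$ over $|S|=j$ and $i\notin S$. Given the other variables, $\phi(Z_i)=Z_S\mathbf 1(N>j)$ is nonnegative and nonincreasing in $Z_i$. So $(Z_i-1)\phi(Z_i)\le(Z_i-1)\phi(1)$, which has nonpositive mean. Summing over $j$ gives $EA_N\le1$, and Markov's inequality finishes the proof.\pend

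\hd{Lemma 4.1} Let $f:\R\to\R$ be $F$-integrable. With probability at least $1-\delta/2$,
\[
\inf_{G\in\cN_0(X^{(n)})}\int f\,dG\le\int f\,dF .
\]

\hd{Proof:} If $\inf f=-\infty$, take $p_i=e^{-\eta}/n$ and put the remaining mass where $f$ is arbitrarily negative. Otherwise we may assume $\inf f=0$. Fix $t>\int f\,dF$ and set $Z_i=f(X_i)/t$.

We use the duality of Honda and Takemura (2010). Let $\theta$ maximize the product in Lemma 4.0. The maximum is at least $1$, so all its factors are positive. Put $p_i=1/\{n(1-\theta+\theta Z_i)\}$. Then
\[
(1-\theta)\sum p_i+\theta\sum p_iZ_i=1 .
\]
The logarithmic derivative of the product is $n(\sum p_iZ_i-\sum p_i)$. It is zero if $0<\theta<1$, nonpositive if $\theta=0$, and nonnegative if $\theta=1$. In each case $\sum p_i\le1$ and $\sum p_iZ_i\le1$.

By Lemma 4.0, $p\in\cW$ with probability at least $1-\delta/2$. Putting the remaining mass where $f$ is arbitrarily close to $0$ shows that the infimum is then at most $t$. Let $t$ decrease to $\int f\,dF$.\pend

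\hd{Lemma 4.2} If $G,G'$ are $\gamma$-confusable, there are a finitely supported distribution $R$ and functions $u,v$ on its support, $\gamma$-admissible under $R$, with $uR\le G$ and $vR\le G'$.

\hd{Proof:} Choose a distribution $R$ with $\gamma R\le\min(R_1,R_2)$ and put $u=\gamma G/R_1$. Then $uR\le G$. With sums over the support of $R_1$,
\[
\eta\ge\KL(R_1\|G)=\gamma E\log\frac\gamma u+\sum(R_1-\gamma R)\log\frac{R_1}G\ge I(u).
\]
The last step is the log-sum inequality together with $\sum(R_1-\gamma R)G/R_1\le1-Eu$. If $Eu>\gamma$, replace $u$ by $\gamma u/Eu$, which decreases both $u$ and $I(u)$. Construct $v$ from $G'$ and $R_2$ in the same way.\pend

\medskip
The lower bounds are expressed through
\[
\delta_m=\frac18\exp\Big\{-\ell-27\,\ell\Big(\frac1\ell+\frac1m\Big)^{1/4}\Big\}.
\]
Note that $\log\delta_m/\log\delta\to1$ as $\delta\to0$ and $m\to\infty$, whatever their relative speed.

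\hd{Lemma 4.3} Let $m=n-j-k\ge1$ and let $G,G'$ be $\gamma$-confusable, with $\gamma=m/n$. For every $A\subset\R^n$,
\[
P_G(\text{some $j$-contamination is in }A)+P_{G'}(\text{some $k$-contamination is not in }A)\ge2\delta_m .
\]

\hd{Proof:} \emph{Coupling.} Take $R,u,v$ from Lemma 4.2. Adjoin a symbol $*$ to the support of $R$ and put
\[
Q=uR+(1-Eu)\Delta_*,\qquad Q'=vR+(1-Ev)\Delta_* .
\]
A sample from $G$ is obtained by drawing $z$ from $Q^n$ and replacing the stars by independent draws from the normalization of $G-uR$. The same holds for $G'$ and $Q'$. Make both sets of auxiliary draws in advance, one for each position, and condition on them. If $z$ has at most $j+k$ stars, the two samples built from $z$ differ in at most $j+k$ places. Some $y$ is then a $j$-contamination of the first and a $k$-contamination of the second, and $y$ lies either in $A$ or outside it. So the sum in the lemma is at least
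\begin{equation}\label{overlap}
\sum_{z\text{ with at most }j+k\text{ stars}}\min\{Q^n(z),Q'^n(z)\}.
\end{equation}

\emph{Truncation.} Let $\psi(x)=e^{-x}-1+x$, which satisfies $\psi(x)\ge x^2/(2+x_+)$. Put $f=\log(Eu/u)$ and $f'=\log(Ev/v)$. By (\ref{adm}), $E\psi(f)=Ef\le\lambda$, and likewise for $f'$. Fix $t\ge1$, and let $b=8(1+\lambda)t^2$ and $B=\{\max(f,f')>b\}$. As $\psi(b)\ge b/2$,
\[
\pi:=R(B)\le\frac{4\lambda}b=\frac{\lambda}{2(1+\lambda)t^2}\le\frac12 .
\]
Let $S=\gamma R(\,\cdot\mid B^c)+(1-\gamma)\Delta_*$, and let $\Lambda=\log(S/Q)$ on the support of $S$. Since $Ef_-^2\le2\lambda$, the Cauchy--Schwarz inequality gives $E(f;B^c)\le Ef+\sqrt{2\lambda\pi}$. Therefore
\begin{align*}
E_S\Lambda&=\kl(\gamma,Eu)+\gamma\{E(f\mid B^c)-\log(1-\pi)\}\\
&\le I(u)+\gamma\{2\pi(1+\lambda)+2\sqrt{2\lambda\pi}\}\le\eta(1+3/t).
\end{align*}
At the star $\Lambda\le0$. Elsewhere $\Lambda\le1+\lambda+b+\log2$, by (\ref{qlow}) and (\ref{adm}). Thus $2+\Lambda_+\le12(1+\lambda)t^2$. Also $E_Se^{-\Lambda}\le1$, so $E_S\psi(\Lambda)\le E_S\Lambda\le4\eta$. It follows that $E_S\Lambda^2\le48(1+\lambda)t^2\eta$.

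\emph{Change of measure.} Put $\omega=(1/\ell+1/m)^{1/4}\le2^{1/4}$, so that $(1+\lambda)\ell=\ell^2\omega^4$, and take $t=\max(1,1/\omega)$. By Chebyshev's inequality, with $S^n$-probability at least $7/8$,
\[
\sum_i\Lambda(z_i)\le\ell(1+3/t+20t\omega^2)\le\ell(1+27\omega).
\]
The same holds with $Q'$ in place of $Q$. Under $S^n$ the number of stars is binomial with mean $j+k$, so it is at most $j+k$ with probability at least $1/2$. The three events hold together with probability at least $1/4$. Hence (\ref{overlap}) is at least $\frac14e^{-\ell(1+27\omega)}=2\delta_m$.\pend

\hd{Lemma 4.4} We have $q_\gamma e^{-\lambda}\le h_\gamma\le\min\{q_\gamma,\gamma e^{-2\lambda}\}$. In particular $r_1=\sqrt{e^{2\eta}-1}$. Moreover,
\begin{equation}\label{rexp}
r_\gamma\le\frac{\sqrt{e^{2\lambda}-1}+e^\lambda\sqrt{1-\gamma}}{\sqrt\gamma}.
\end{equation}

\hd{Proof:} For the upper bounds on $h_\gamma$, take first $u=v=q_\gamma$. Next take $w=1/2$ and $(u,v)=\gamma(1\pm c,1\mp c)$, with a fair random sign and $1-c^2=e^{-2\lambda}$.

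For the lower bound assume $Eu\ge Ev$, by symmetry. Since $H=uv/\{wv+(1-w)u\}$, two applications of Jensen's inequality and (\ref{adm}) give
\[
\log EH\ge E\log u+E\log v-\log Eu\ge-\lambda+E\log v .
\]
From $I(v)\le\kl(\gamma,q_\gamma)$ and $Ev\ge q_\gamma$ we get $E\log v\ge\log q_\gamma$. This proves the lower bound. For $\gamma=1$ the bounds coincide, because $q_1=e^{-\eta}$.

Write $1/\gamma=\cosh^2a_0$ and $1/q_\gamma=\cosh^2(a_0+a_1)$ with $a_0,a_1\ge0$. The geometric laws with success probabilities $\gamma$ and $q_\gamma$ have divergence $\kl(\gamma,q_\gamma)/\gamma=\lambda$ and Hellinger affinity
\[
\frac{\sqrt{\gamma q_\gamma}}{1-\sqrt{(1-\gamma)(1-q_\gamma)}}=\frac1{\cosh a_1}.
\]
By Jensen's inequality the affinity is at least $e^{-\lambda/2}$. Define $a_2\ge0$ by $\cosh a_2=e^\lambda$. Then
\[
\sqrt{1+r_\gamma^2}\le e^{\lambda/2}\cosh(a_0+a_1)\le e^\lambda\cosh a_0+\sqrt{e^{2\lambda}-e^\lambda}\,\sinh a_0\le\cosh(a_0+a_2).
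\]
So $r_\gamma\le\sinh(a_0+a_2)$, which is (\ref{rexp}).\pend

\medskip
For $0<\tau\le1/2$, with $r=r_\gamma$, define the concave scale $D^\tau=\min(D',D'')$ by
\begin{equation}\label{Dtau}
\begin{split}
D'&=\inf_{1\le p\le2}\Big(\frac{1+r^2}\tau\Big)^{2/p-1}\Big(\frac{r^2}{1-\tau}\Big)^{1-1/p}\sigma_p,\\
D''&=(1+r^2)\Big(\sigma\sqrt{2\eta/\tau}+2\inf_{p\ge2}r^{2-2/p}\sigma_p\Big).
\end{split}
\end{equation}

\hd{Lemma 4.5} If $G,G'$ are $\gamma$-confusable, then $|\mu(G)-\mu(G')|\le D^\tau(G)+D^\tau(G')$.

\hd{Proof:} Take $R,u,v$ from Lemma 4.2 and $H$ from (\ref{hdef}). We show that, for a suitable $w$, the mean $t$ of the distribution $HR/EH$ is close to both means.

Realize $X\sim G$ together with an event $C$ such that $P(X=x,C)=u(x)R(x)$. Let $W=H(X)/u(X)$ on $C$ and $W=0$ off $C$. Then $EW=EH\ge1/(1+r^2)$. The variable $f=W/EH-1$ is centered, and $t-\mu(G)=E[f\cdot(X-a)]$ for every $a$. Define $f'$ in the same way from $G'$ and $v$. We have
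\[
wEf^2+(1-w)Ef'^2=\frac{E[H^2\{w/u+(1-w)/v\}]}{(EH)^2}-1=\frac1{EH}-1\le r^2 .
\]
Consider the set of $w\in[\tau,1-\tau]$ where $Ef^2\le r^2/(1-\tau)$, and the corresponding set for $f'$. These sets are closed and cover the interval. The first contains $1-\tau$ and the second contains $\tau$. So they intersect, and we fix $w$ in both. By symmetry it suffices to prove $|t-\mu(G)|\le D^\tau(G)$.

Since $W\le1/w$, we have $|f|\le(1+r^2)/\tau$. For $1\le p\le2$, H\"older's inequality gives
\[
|t-\mu(G)|\le\|f\|_\infty^{2/p-1}(Ef^2)^{1-1/p}\sigma_p(G).
\]
Hence $|t-\mu(G)|\le D'(G)$.

For $D''$, write $\mu=\mu(G)$ and
\begin{equation}\label{split}
(t-\mu)EH=E[(W-1)(X-\mu);C]-E[X-\mu;C^c].
\end{equation}
With $M=wv+(1-w)u$ we have $(1-w)u\le M$ and $(\sqrt u+\sqrt v)^2\le M/\{w(1-w)\}$. Therefore
\[
E[(W-1)^2;C]=E\frac{(1-w)^2u(v-u)^2}{M^2}\le\frac{E(\sqrt u-\sqrt v)^2}w\le\frac{I(u)+I(v)}w\le\frac{2\eta}\tau .
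\]
The middle inequality uses $2\sqrt{uv}\ge2\gamma+\gamma\log(uv/\gamma^2)$ and $(1-\gamma)\log\frac{1-\gamma}{1-Eu}\ge Eu-\gamma$, and the same for $v$. So the first term of (\ref{split}) is at most $\sigma(G)\sqrt{2\eta/\tau}$ in absolute value.

Finally, $P(C^c)\le1-q_\gamma\le1-h_\gamma\le r^2$ and $\|X-\mu\|_p\le2\sigma_p(G)$. By H\"older's inequality the second term is at most $2r^{2-2/p}\sigma_p(G)$ in absolute value. Hence $|t-\mu|\le D''(G)$.\pend

\hd{Corollary 4.1} $r_\gamma$ is the least $r\ge0$ such that $|\mu(G)-\mu(G')|\le r\{\sigma(G)+\sigma(G')\}$ for all $\gamma$-confusable $G,G'$.

\hd{Proof:} Since $D^\tau\le r_\gamma\sigma/\sqrt{1-\tau}$, letting $\tau\to0$ in Lemma 4.5 shows that $r_\gamma$ has this property.

Let $r<r_\gamma$ and $\kappa=\sqrt{1+r^2}$. Choose $u,v,w$ in (\ref{hdef}) with $EH<\kappa^{-2}$. Put $\xi=wH/u$, so that $1-\xi=(1-w)H/v$, and
\[
G=E[u\Delta_\xi]+(1-Eu)\Delta_0,\qquad G'=E[v\Delta_\xi]+(1-Ev)\Delta_1 .
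\]
By the log-sum inequality these are $\gamma$-confusable, with $R_1=\gamma E\Delta_\xi+(1-\gamma)\Delta_0$ and $R_2=\gamma E\Delta_\xi+(1-\gamma)\Delta_1$. Let $A^2=\int x^2dG$ and $B^2=\int(1-x)^2dG'$. Then $(A+B)^2\le A^2/w+B^2/(1-w)=EH<\kappa^{-2}$. By the Cauchy--Schwarz inequality,
\[
\mu(G)+r\sigma(G)\le\kappa A<1-\kappa B\le\mu(G')-r\sigma(G').
\]
So $r$ does not have the property.\pend

\medskip
The case $\gamma=1$ and the limit $\eta\to0$ of this corollary correspond to the Hellinger and total variation inequalities of Nishiyama (2020, 2022). We can now state the main theorem.

\hd{Theorem 4.1} Let $(D_k)_{k\in K}$ be a specification.
\begin{itemize}
\item[(a)] If it is compatible, the single estimator $T_n$ in (\ref{est}) meets the bound $(k,D_k)$ for each $k\in K$.
\item[(b)] If (\ref{compat}) fails for some $j,k\in K$, then every estimator violates (\ref{bound}) for $(j,D_j)$ or for $(k,D_k)$, at some $F$, with probability at least $\delta_{n-j-k}$.
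\item[(c)] Suppose it is compatible and $T_n$ has RBP at most $i/n$ at some sample, where $i<n/2$. Then there is $j\in K$ such that every estimator with RBP greater than $i/n$ at all samples violates (\ref{bound}) for $(j,D_j)$, at some $F$, with probability at least $\delta_{n-i-j}$.
\end{itemize}

\hd{Proof:} Write $F_x$ for the empirical distribution of $x\in\R^n$. If $G\ge\sum p_i\Delta_{x_i}$ with $p\in\cW$, the log-sum inequality gives
\begin{equation}\label{klball}
\KL(F_x\|G)\le-\frac1n\sum\log(np_i)\le\eta .
\end{equation}

(a) Let $G\in\cN_j(y)$ and $G'\in\cN_k(y)$. The corresponding vectors $x,x'$ differ in at most $j+k$ places, so $\mathrm{TV}(F_x,F_{x'})\le(j+k)/n$. By (\ref{klball}), condition (\ref{compat}) applies to $G,G'$. Hence $L_n\le U_n$ for every $y$. Both limits are then finite, and $L_n\le T_n\le U_n$.

Fix $k\in K$ and $F$ with $D_k(F)<\infty$. If $y$ is a $k$-contamination of $X^{(n)}$, then $\cN_0(X^{(n)})\subset\cN_k(y)$, and so
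\[
T_n(y)\le U^0:=\inf_{G\in\cN_0(X^{(n)})}\{\mu(G)+D_k(G)\}.
\]
Given $t>\mu(F)+D_k(F)$, choose $g$ in the family defining $D_k$ with $\int(x+g(x))\,dF<t$. Lemma 4.1 with $f(x)=x+g(x)$ gives $P(U^0\ge t)\le\delta/2$. Letting $t$ decrease yields $P(U^0>\mu(F)+D_k(F))\le\delta/2$. The lower tail is handled with $f(x)=-x+g(x)$.

(b) Let $G,G'$ violate (\ref{compat}), and let $T$ be any estimator. Put $A=\{y:|T(y)-\mu(G)|>D_j(G)\}$. Outside $A$ we have $|T(y)-\mu(G')|>D_k(G')$. Apply Lemma 4.3.

(c) Suppose $T_n$ is unbounded on the $i$-contaminations of $x$, say from above; the other case is symmetric. The median is bounded there, so $L_n$ is unbounded from above. Thus, for some $j\in K$, $\mu(G)-D_j(G)$ is unbounded from above as $y$ ranges over these contaminations and $G$ over $\cN_j(y)$. By (\ref{klball}), every such $G$ is $(1-\frac{i+j}n)$-confusable with $F_x$.

Let $T$ have RBP greater than $i/n$ at all samples. Only finitely many samples can be drawn from $F_x$, so $|T|\le M$ on all their $i$-contaminations, for some finite $M$. Choose $G$ as above with $\mu(G)-D_j(G)>M$. Apply Lemma 4.3 to $G$ and $G'=F_x$, with $A=\{|T|\le M\}$. The second probability there is zero, and the first event implies a violation of (\ref{bound}) at $G$.\pend

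\medskip
We now specialize to finite variance. Let $r^*(n,k,\delta)$ be the infimum of all $r$ for which some estimator meets the bound $(k,r\sigma)$.

\hd{Theorem 4.2} Let $k<n/2$, $\gamma=1-2k/n$ and $r\ge r_\gamma$. Let $T_n$ be defined by $K=\{k\}$ and $D_k=r\sigma$.
\begin{itemize}
\item[(a)] $T_n$ is affine equivariant and meets the bound $(k,r\sigma)$. For $r=r_\gamma$ it satisfies (\ref{headline}).
\item[(b)] For each $C<\infty$, $r^*(n,k,\delta)/r_\gamma\to1$ as $\delta\to0$, uniformly over all $n,k$ with $\ell\le C(n-2k)$.
\item[(c)] Let $1\le i<n/2$. Then $T_n$ has RBP greater than $i/n$ at every sample if and only if
\begin{equation}\label{frontier}
(1+r^2)\,q_{1-(i+k)/n}\ge1 .
\end{equation}
If (\ref{frontier}) fails, every estimator with RBP greater than $i/n$ at all samples violates (\ref{bound}) for $(k,r\sigma)$, at some $F$, with probability at least $\delta_{n-i-k}$.
\end{itemize}

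\hd{Proof:} (a) Combine Corollary 4.1, Theorem 4.1(a) and (\ref{rexp}).

(b) By (a), $r^*\le r_\gamma(\eta)$. Fix $0<\theta<1$ and apply Corollary 4.1 and Theorem 4.1(b) with $\theta\ell$ in place of $\ell$. Since $n-2k\ge\ell/C$, the resulting failure probability is at least $e^{-\theta\ell(1+o(1))}$, which exceeds $\delta$ for small $\delta$. So $r^*\ge r_\gamma(\theta\eta)$.

Take an admissible pair $(u,v)$ and, with probability $1-\theta$, replace it by $(\gamma,\gamma)$. The functional $I$ is convex in the law of its argument and vanishes at the constant $\gamma$. So the new pair is admissible at level $\theta\eta$, and
\[
h_\gamma(\theta\eta)\le\theta h_\gamma(\eta)+(1-\theta)\gamma .
\]
By Lemma 4.4 and (\ref{qlow}), $\gamma/h_\gamma(\eta)\le e^{1+2C}$. As $r_\gamma^2=(1-h_\gamma)/h_\gamma$, we obtain
\[
\frac{r_\gamma(\theta\eta)^2}{r_\gamma(\eta)^2}\ge\frac\theta{1+(1-\theta)e^{1+2C}} .
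\]
Let $\theta\to1$.

(c) Put $q=q_{1-(i+k)/n}$. Let $y$ be an $i$-contamination of $x$, and let $G\in\cN_k(y)$. By (\ref{mass}), $G$ gives mass at least $q$ to $J=[\min x,\max x]$. By Cantelli's inequality, $\mu(G)$ is within $\sigma(G)\sqrt{(1-q)/q}$ of $J$. Under (\ref{frontier}) this distance is at most $r\sigma(G)$. Thus $L_n\le\max x$ and $U_n\ge\min x$. Since $\Med(y)\in J$, we get $T_n(y)\in J$.

Suppose (\ref{frontier}) fails. Let $y$ have $i$ coordinates equal to $M>0$ and the others zero. Then $G=q\Delta_0+(1-q)\Delta_M$ belongs to $\cN_k(y)$: move $k$ more coordinates to $M$ and use equal weights within each of the two groups. Hence
\[
T_n(y)\ge L_n\ge M\{1-q-r\sqrt{q(1-q)}\}\to\infty\quad\text{as }M\to\infty .
\]
The last assertion now follows from Theorem 4.1(c).\pend

\hd{Remarks 4.1}
\begin{itemize}
\item[(i)] Part (b) covers every ratio of $k$ to $\log(1/\delta)$, and allows both to be proportional to $n$.
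\item[(ii)] Take $k=0$ and the optimal $r=\sqrt{e^{2\eta}-1}$, with $\ell\to\infty$ and $\ell=o(n)$. For $i=x\ell$ we have $\kl(1-i/n,e^{-2\eta})/\eta\to2-x+x\log(x/2)$. So the largest $i$ satisfying (\ref{frontier}) is $(x_0+o(1))\ell$, where $x_0=0.373\ldots$ is the root in $(0,2)$ of $1-x+x\log(x/2)=0$. To first order, this is the number of outliers that can be survived at no cost in the sub-Gaussian constant.
\item[(iii)] At the other end, $q_{1/2}=(1-\sqrt{1-e^{-2\eta}})/2$. So for $k=0$ the best possible RBP, $\lfloor(n+1)/2\rfloor/n$, is attained with $r=e^\eta+\sqrt{e^{2\eta}-1}$. This matches Claim 2.1 as $\eta\to0$.
\item[(iv)] The error bound can improve when fewer outliers are present than were allowed for. By Corollary 4.1, $r_\gamma$ is nonincreasing in $\gamma$. Hence the specification $D_j=r_{1-(j+k)/n}\,\sigma$, $0\le j\le k$, is compatible, and one estimator meets all these bounds without being told $j$.
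\end{itemize}

An arbitrarily small increase in the constant buys adaptation to heavier and to lighter tails.

\hd{Theorem 4.3} Let $\varepsilon=k/n<1/2$, $\gamma=1-2\varepsilon$ and $0<\tau\le1/2$. The affine equivariant estimator $T_n$ defined by $K=\{k\}$ and the scale $D^\tau$ of (\ref{Dtau}) meets the bound $(k,D^\tau)$. In particular, suppose $\varepsilon\le\varepsilon_0<1/2$ and $\eta\le1$. Then, with probability at least $1-\delta$, its error on all $k$-contaminations is at most
\[
\min\Big\{\frac{r_\gamma\sigma}{\sqrt{1-\tau}},\ \ C\inf_{1\le p\le2}\sigma_p(\varepsilon+\eta)^{1-1/p},\ \ C\sigma\sqrt\eta+C\inf_{p\ge2}\sigma_p\varepsilon^{1-1/p}\Big\},
\]
where $C$ depends only on $\tau$ and $\varepsilon_0$.

\hd{Proof:} The first statement follows from Lemma 4.5 and Theorem 4.1(a). By (\ref{rexp}), $r_\gamma^2\le C_0(\varepsilon+\eta)$, with $C_0$ depending only on $\varepsilon_0$. The first two entries of the minimum therefore bound $D'$. The third bounds $D''$ if $\varepsilon\ge\eta$, and bounds the first entry if $\varepsilon<\eta$.\pend

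\hd{Remarks 4.2} For each $p$ these are the minimax orders; see Oliveira, Orenstein and Rico (2025). For bounded $F$, letting $p\to\infty$ makes the contamination term linear in $\varepsilon$, as in Z21. Neither $p$ nor any scale enters the estimator.

\medskip
It remains to compute the estimator of Theorem 4.2. Put $\kappa=\sqrt{1+r^2}$. Since $\mu-r\sigma=\max_a\{a-\kappa\sqrt{\sigma^2+(a-\mu)^2}\}$, and similarly for $\mu+r\sigma$,
\begin{equation}\label{anchors}
L_n=\sup_a\{a-\kappa s(a)\},\qquad U_n=\inf_a\{a+\kappa s(a)\},
\end{equation}
where
\[
s(a)^2=\inf_{G\in\cN_k(y)}\int(x-a)^2dG=\min_{|S|=k}\ \inf_{p\in\cW}\sum_{i\notin S}p_i(y_i-a)^2 .
\]
This formula shows that $s$ is $1$-Lipschitz and that $s(a)^2-a^2$ is concave. Let $z_1,\dots,z_n$ be the numbers $(y_i-a)^2$ with the $k$ largest set to zero. Lagrangian duality for the constraint $\sum p_i\le1$, and the arithmetic--geometric mean inequality, give
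\[
s(a)^2=\sup_{c\ge0}\Big\{e^{-\eta}\prod_i(z_i+c)^{1/n}-c\Big\}.
\]
So one value of $s$ takes a selection and a one-dimensional concave maximization whose objective costs $O(n)$ operations. Few values are needed.

\hd{Theorem 4.4} In the setting of Theorem 4.2, let $0<\tau\le1/2$. From $O(\kappa^2\tau^{-1}\log(n\kappa/\tau))$ values of $s$ one can compute an affine equivariant estimator that lies between $\Med$ and $T_n$ and meets the bound $(k,(1+\tau^2)r\sigma)$.

\hd{Proof:} Let $a_0=\Med(y)$ and $s_0=s(a_0)$. Form the grid consisting of $a_0$ and the points
\[
a_0\pm\frac{\tau s_0}{4\kappa^2}\Big(1+\frac\tau{3\kappa^2}\Big)^j,\qquad j=0,1,\dots,
\]
stopping once the distance from $a_0$ is at least $6\kappa^3s_0/(\tau r)^2$. Since $r^2\ge2\eta\ge1/n$, the grid has the stated size. Restricting $a$ to the grid in (\ref{anchors}) gives limits $L'\le L_n$ and $U'\ge U_n$. Winsorize the median at $L'$ and $U'$. By symmetry it suffices to prove $L'\ge\mu-(1+\tau^2)r\sigma$ with probability at least $1-\delta/2$.

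For any $a$, at least $n/2$ indices have $|y_i-a|\ge|a-a_0|$, and at least $\gamma n/2$ of them lie outside $S$. By (\ref{qlow}), (\ref{mass}) and Lemma 4.4, their total weight is at least $(\gamma/2)e^{-1-2\lambda}\ge1/(9\kappa^2)$. Hence $|a-a_0|\le3\kappa s(a)$.

Let $a^*=\mu+\sigma/r$. By Lemma 4.1, with probability at least $1-\delta/2$, every $k$-contamination satisfies $s(a^*)^2\le E(X-a^*)^2=(\kappa\sigma/r)^2$. On this event
\[
L_n\ge\mu-r\sigma,\qquad|a^*-a_0|\le3\kappa^2\sigma/r,\qquad s_0\le4\kappa^2\sigma/r .
\]
If $2\kappa s_0\le\tau^2r\sigma$, then $L'\ge a_0-\kappa s_0\ge U_n-2\kappa s_0\ge L_n-\tau^2r\sigma$, as required.

Otherwise $|a^*-a_0|<6\kappa^3s_0/(\tau r)^2$, so $a^*$ lies between two adjacent grid points, and these are at most $\tau\sigma/r$ apart. The concave function $s(a)^2-E(X-a)^2$ is nonpositive at $a^*$, hence at one of these two points. Write that point as $a=\mu+(1+x)\sigma/r$, with $|x|\le\tau$. Then
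\[
\kappa s(a)\le\frac\sigma r\sqrt{(1+r^2)\{r^2+(1+x)^2\}}=\frac\sigma r\sqrt{(1+x+r^2)^2+r^2x^2}\le\frac\sigma r(1+x+r^2+r^2x^2).
\]
Therefore $L'\ge a-\kappa s(a)\ge\mu-(1+\tau^2)r\sigma$.\pend

\section{Concluding remarks}

\noindent\textbf{Why nothing is lost.} For a given $F$, the proof of Theorem 4.1(a) uses Lemma 4.0 once for each tail. The functions to which it is applied depend on $F$, but the estimator does not need to know them. No union bound over scales, moments or contamination levels is taken. All interaction between the demands is contained in the deterministic inequality $L_n\le U_n$.

\hd{The sense of optimality.} The upper bounds hold exactly for all $n$ and $\delta$. The lower bounds have $\delta_m$ in place of $\delta$. They identify the exponent of the failure probability, and the minimax radius as $\delta\to0$. They do not identify the minimax radius at a fixed $\delta$.

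\hd{Some open and future problems.} For $k>0$ the constant $r_\gamma$ is given by the variational formula (\ref{hdef}), with the explicit bounds of Lemma 4.4; we have no closed form. Any upper bound, such as (\ref{rexp}), can serve as $r$ in Theorems 4.2 and 4.4. We have given a fast algorithm only for multiples of $\sigma$, and one for the estimator of Theorem 4.3 would be useful. Finally, the argument relies on the fact that pairwise intersecting compact intervals have a common point. Balls in $\R^d$ lack this property, so a multivariate version would have to compare more than two distributions at a time.

\end{document}
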